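\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}

\title{Unique Solvability of Cooperative GNSS Positioning\\ with at Least Two Satellites per Receiver}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
GNSS receivers that see too few satellites can still be located if they measure distances between one another. Cros, Amblard, Prieur and Da Rocha determined when the solutions of this problem are isolated, and raised the question of their uniqueness. We answer it in $\R^3$, for generic positions and exact measurements, when every receiver tracks at least two satellites of one constellation and takes part in at least one distance measurement. Several constellations are allowed if each receiver has its own unknown bias for each of them. The solution is unique if and only if the network stays rigid after the loss of any one observation and every nonempty set of receivers is linked to at least four other agents. For these networks, unlike for a lone receiver, uniqueness therefore depends only on the graph. We also characterize their rigidity by an explicit count of Laman type. Both results come from a decomposition of stresses into stresses on five agents.
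\end{abstract}

\section{Introduction}\label{sec:intro}

A receiver of a Global Navigation Satellite System (GNSS) measures its distances to the visible satellites up to a common unknown clock bias. These biased distances are called \emph{pseudoranges}. Four of them give as many equations as unknowns, but they may leave two positions. Whether they do depends on the geometry~\cite{abel,bk2}. A fifth pseudorange removes the ambiguity for almost all positions~\cite{bk}.

When part of the sky is hidden, a receiver may track only two or three satellites. A group of such receivers can compensate by measuring mutual distances. Cros, Amblard, Prieur and Da Rocha~\cite{cros} developed a rigidity theory for this situation. They proved that a network is rigid exactly when its constraints can be split into a distance rigid graph and a connected graph. Rigidity only makes the true configuration an isolated solution, and other configurations may fit the data equally well. A condition for uniqueness is the first open direction listed in~\cite{cros}. That paper conjectures that a splitting into a \emph{globally} rigid graph and a connected graph is sufficient for pseudorange frameworks. It also points out that uniqueness is not, in general, a property of the graph.

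This paper gives a necessary and sufficient condition for uniqueness. We work in $\R^3$, with generic positions and exact measurements. We assume that every receiver tracks at least two satellites of one constellation, which in our model is the least number that carries information about its position. Either one constellation is used, or each receiver has a separate bias for each constellation. Under these assumptions the contributions are as follows.
\begin{enumerate}
\item If every receiver takes part in a distance measurement, the solution is unique if and only if the network is redundantly rigid and every nonempty set of receivers has at least four neighbors (Theorem~\ref{thm:main}). Hence either all generic configurations of the network are uniquely determined or none is.
\item Rigidity is characterized by counting the distances inside each set of receivers (Theorem~\ref{thm:count}).
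\item For one constellation with at least four satellites, the GNSS form of the conjecture of~\cite{cros} holds (Corollary~\ref{cor:conj}). With one constellation, the least number of observations that determines $n\ge2$ cooperating receivers uniquely is $4n+1$ (Corollary~\ref{cor:number}).
\item The tool behind these results is a structure theorem. If two generic configurations give the same data, every stress is a combination of stresses on sets of five agents on which the two configurations are congruent (Theorem~\ref{thm:blocks}).
\end{enumerate}
We do not treat receivers with fewer than two satellites, unknown constellation offsets common to all receivers, or pseudoranges between receivers. In particular, the conjecture of~\cite{cros} is not proved for arbitrary directed graphs.

Section~\ref{sec:prelim} describes the model and earlier work. Section~\ref{sec:stress} proves the structure theorem. Unique solvability and rigidity are characterized in Sections~\ref{sec:main} and~\ref{sec:count}. Section~\ref{sec:appl} draws consequences for positioning, and Section~\ref{sec:concl} concludes. Two geometric lemmas are proved in the appendices.

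\medbreak\noindent\textbf{Notation.}
The satellites form a finite set $S$ and the receivers a finite set $R$. The elements of $V=S\cup R$ are the \emph{agents}. A \emph{configuration} $x$ gives a position $x_a\in\R^3$ to each agent. A tuple is \emph{generic over} a field $\F$ if its coordinates are algebraically independent over $\F$, and \emph{generic} means generic over $\Q$. The satellites never move. Their coordinates generate the field $\K$, and gradients are taken with respect to the positions of the receivers. Two configurations are \emph{congruent on} $K\subseteq V$ if they give the same distance to every two agents of $K$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Cooperative networks}

A \emph{network} $\cN$ consists of a simple graph $D=(R,E)$ and, for each receiver $v$, a set $S_v\subseteq S$ of tracked satellites, partitioned into \emph{groups}. The \emph{observations} are the distances $\norm{x_u-x_v}$ for $uv\in E$ and the pseudoranges
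\begin{equation}
\norm{x_v-x_s}+\beta_{v,J},\qquad s\in J,
\end{equation}
where $J$ is a group of $v$ and the bias $\beta_{v,J}$ is unknown. With one group per receiver, this is the single-constellation model of~\cite[Section~5]{cros}. In general, a group consists of the satellites of one constellation. A group of size one says nothing about the positions and is discarded. Throughout the paper we assume:
\begin{quote}
\textbf{(A)} Every receiver has at least one group, and every group has at least two satellites.
\end{quote}

Write $r_{ab}(x)=\norm{x_a-x_b}$ for two agents that are not both satellites. A \emph{measurement} is a \emph{range} $r_{ab}$ or a \emph{difference} $r_{vs}-r_{vt}$, with $v\in R$ and distinct $s,t\in S$, whether or not the network performs it. It is \emph{local at $v$} if it involves only $v$ and satellites. We regard measurements as formal combinations $\omega=\sum\omega_{ab}r_{ab}$, and linear independence refers to the coefficients $\omega_{ab}$.

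Eliminating the biases leaves the ranges $r_{uv}$ with $uv\in E$ and the differences inside each group. Let $M(\cN)$ be their real span. An observation is identified with its pair $e$ of agents. Deleting it leaves the hyperplane
\[
M(\cN-e)=\{\omega\in M(\cN):\omega_e=0\}.
\]

\subsection{Definitions for the analysis of uniqueness}

\begin{definition}
Two configurations are \emph{equivalent} if they agree on $S$ and give the same value to every element of $M(\cN)$. The network is \emph{uniquely solvable at $x$} if no other configuration is equivalent to $x$.
\end{definition}

The positions determine the biases, so these are then unique too.

\begin{definition}
The network is \emph{rigid} if, at a generic configuration, the gradients of the elements of $M(\cN)$ span $\R^{3\abs R}$. It is \emph{redundantly rigid} if the same holds for $M(\cN-e)$ for every observation $e$. A combination $\omega$ is a \emph{stress at $x$} if its gradient vanishes at $x$.
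\end{definition}

For one constellation and $\abs S\ge3$, this is the rigidity of~\cite{cros} after the satellites are pinned and the biases eliminated. A rigid network is redundantly rigid if and only if each observation has a nonzero coefficient in some stress of $M(\cN)$.

The \emph{neighbors} of a set $X\subseteq R$ are the satellites tracked by its members and the receivers outside $X$ adjacent to $X$ in $D$. The \emph{grounded graph} $G$ has vertex set $V$. Its edges are the observations and all pairs of satellites. Since $S$ is a clique of $G$, every nonempty $X\subseteq R$ has at least four neighbors if and only if $\abs S\ge4$ and $G$ is $4$-connected.

We use the Tarski--Seidenberg theorem and two standard facts; see~\cite{bcr} and~\cite[Lemma~4]{cros}.
\begin{description}
\item[(F1)] A semialgebraic set defined over $\F\subseteq\R$ contains a neighborhood of each of its points that is generic over $\F$.
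\item[(F2)] At a generic configuration, the rank of the gradients of a family of measurements is maximal, and it equals the transcendence degree of their values over $\K$. A polynomial relation over $\K$ between these values holds for all positions of the receivers.
\end{description}

\subsection{Earlier results}

Hendrickson~\cite{hendrickson} showed that a generic globally rigid distance framework with at least $d+2$ points in $\R^d$ is $(d+1)$-connected and redundantly rigid. The converse holds in the plane~\cite{connelly,jj}, where it underlies the theory of network localization~\cite{aspnes}. It fails in $\R^3$~\cite{connelly91,jkt}, although global rigidity is a generic property in every dimension~\cite{ght}.

Under (A), each receiver is confined to a hyperboloid by its own data. The closest results therefore concern points constrained to surfaces. Rigidity has been characterized on a single surface of revolution~\cite{nop} and on generic planes~\cite{cgjn}. Global rigidity has been characterized on the cylinder~\cite{jn} and for linear constraints in the plane~\cite{gjn}. Here every receiver has its own curved surface, and these surfaces are not independent, because they share foci. For pseudoranges themselves, the uniqueness results of~\cite{abel,bk,bk2} concern one receiver.

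\section{Stresses of equivalent configurations}\label{sec:stress}

In this section, $x$ and $x'$ are two configurations that agree on $S$. Each of them is generic, but the pair need not be. A measurement is \emph{shared} if it has the same value at $x$ and $x'$. Stresses are taken at $x$.

\subsection{Moving one receiver}

\begin{lemma}\label{lem:three}
At a generic configuration, at most three linearly independent measurements involving a receiver $v$ have linearly independent gradients with respect to $x_v$.
\end{lemma}
\begin{proof}
Represent $r_{va}$ by an edge from $a$ to an extra node $0$, and $r_{vs}-r_{vt}$ by the edge $st$. Any number of independent measurements form a forest, and a forest with an edge has a leaf other than $0$. They can therefore be ordered so that each involves an agent absent from the previous ones. When this agent moves, the corresponding gradient describes a unit sphere, which lies in no plane. Thus up to three gradients are independent at some configuration, and (F2) applies.
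\end{proof}

For a measurement $g$ involving $v$, write $g(y)$ for its value when $v$ is at $y$ and the other agents are placed as in $x$. Define $g'(y)$ in the same way from $x'$. These functions extend holomorphically near $x_v$ and $x'_v$. A family of shared measurements involving $v$ is \emph{overdetermined at $v$} if, near $(x_v,x'_v)$ in $\C^6$, one of the equations $g(y)=g'(y')$ follows from the others.

The next lemma is a form of Connelly's genericity argument~\cite{connelly}.

\begin{lemma}\label{lem:transfer}
Let $g_1,\dots,g_m$ be shared measurements and let $\sum c_ig_i$ be a stress. If $c_1\ne0$ and $g_1$ involves $v$, then the $g_i$ that involve $v$ are overdetermined at $v$.
\end{lemma}
\begin{proof}
After renumbering, $\nabla g_2,\dots,\nabla g_k$ are independent at $x$ and their span contains $\nabla g_1$. Let $\rho$ be the value of $(g_1,\dots,g_k)$ at $x$, which is also its value at $x'$. By (F2), there is a polynomial $P$ over $\K$ such that $P(g_1,\dots,g_k)$ vanishes identically and $\partial_1P(\rho)\neq0$. By the implicit function theorem, $g_1$ is the same holomorphic function of $g_2,\dots,g_k$ near $x$ and near $x'$. If only $v$ moves, the measurements that do not involve $v$ remain equal. The claim follows.
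\end{proof}

The following two lemmas are proved in Appendices~\ref{app:four} and~\ref{app:five}. The first extends to differences a mechanism known for distances at a vertex of low degree~\cite{jjs,tanigawa}. Its part (a) is a version of the five-satellite theorem of~\cite{bk}.

\begin{lemma}\label{lem:four}
Consider four linearly independent shared measurements involving $v$.
\begin{enumerate}
\item[(a)] If they are all local at $v$, then $x'_v=x_v$.
\item[(b)] If they are overdetermined at $v$, then $x$ and $x'$ are congruent on the set of agents that they involve.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:five}
Suppose that $r_{vs}-r_{vt}$ is shared but $r_{vs}$ is not, and that the ranges from $v$ to four receivers $a_1,\dots,a_4$ are shared. If this difference and these four ranges are overdetermined at $v$, then $x$ and $x'$ are congruent on $\{v,a_1,\dots,a_4\}$.
\end{lemma}

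\subsection{Decomposition into blocks}

\begin{definition}
A \emph{block} is a set of five agents, not all satellites, on which $x$ and $x'$ are congruent.
\end{definition}

Let $(\lambda_a)_{a\in K}$ be an affine dependency of the points $x_a$ of a block $K$. All $\lambda_a$ are nonzero by genericity. The coefficients $\omega^K_{ab}=\lambda_a\lambda_b\norm{x_a-x_b}$ define a stress, because $\sum_b\lambda_b(x_a-x_b)=0$. It is a combination of shared ranges, and every range in $K$ has a nonzero coefficient.

\begin{theorem}\label{thm:blocks}
Let $x$ and $x'$ be generic configurations in $\R^3$ that agree on $S$, and suppose that every receiver has a shared difference. Then every stress that is a combination of shared measurements is a combination of the stresses $\omega^K$ of blocks.

If every receiver has two shared local ranges, blocks containing at least two satellites suffice.
\end{theorem}
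\begin{proof}
For each receiver $v$, form a set $B_v$ of linearly independent shared local measurements greedily. Take ranges first and then differences, and stop when three have been chosen or none can be added. Then $k_v=3-\abs{B_v}$ belongs to $\{0,1,2\}$. If $k_v=2$, then $B_v$ consists of a difference whose ranges are not shared.

We use induction on the number of receivers involved in the stress $\omega$. Let $X$ be their set; the case $X=\emptyset$ is trivial.

\emph{Reduction to a minimal stress.}
If $B_v$ does not span the shared local measurements at $v$, then $x'_v=x_v$ by Lemma~\ref{lem:four}(a). In that case $B_v$ consists of three ranges, and $v$ forms a block with any four satellites. Subtracting the stresses of such blocks removes the other local ranges at $v$. We may thus assume that $\omega$ is a combination of the sets $B_v$, $v\in X$, and of a set $F$ of shared ranges between receivers, each range of $F$ having a nonzero coefficient.

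By Lemma~\ref{lem:three}, the gradients of $\bigcup_v B_v$ are independent. A stress of this form is therefore determined by its coefficients on $F$, and it is a sum of such stresses with inclusion-minimal nonempty sets $F$. So we may assume that $F$ is minimal. View $F$ as a graph on $X$, with degrees $d_v$. Lemma~\ref{lem:three} gives $d_v\ge k_v+1$. Deleting one range of $F$ leaves independent gradients, so $\abs F\le1+\sum_{v\in X} k_v$. Equivalently,
\begin{equation}\label{eq:degrees}
\sum_{v\in X}(d_v-2k_v)\le2.
\end{equation}
Some $v\in X$ satisfies $d_v=k_v+1$ or $(k_v,d_v)=(2,4)$. Otherwise $d_v\ge2,3,5$ for $k_v=0,1,2$ respectively. There would then be at least three receivers, each contributing at least $1$ to~\eqref{eq:degrees}.

\emph{First case: $d_v=k_v+1$.}
The set $B_v$ and the ranges of $F$ at $v$ are four independent measurements. By Lemmas~\ref{lem:transfer} and~\ref{lem:four}(b), $x$ and $x'$ are congruent on the set $K$ of agents that they involve. In particular, the ranges from $v$ to the satellites of $K$ are shared. Since ranges were chosen first, $B_v$ contains no difference. Hence $K$ is a block, and it contains $\abs{B_v}\ge2$ satellites. Subtract a multiple of $\omega^K$ to cancel one of the four coefficients at $v$. The other three then vanish by Lemma~\ref{lem:three}.

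\emph{Second case: $(k_v,d_v)=(2,4)$.}
By Lemmas~\ref{lem:transfer} and~\ref{lem:five}, $v$ and its four neighbors in $F$ form a block $K$. Subtract a multiple of $\omega^K$ to cancel one range at $v$. At most three ranges and one difference remain at $v$. If one of them had a nonzero coefficient, Lemmas~\ref{lem:transfer} and~\ref{lem:four}(b) would show that the ranges of the difference are shared. This contradicts $k_v=2$.

In both cases the remaining stress involves only receivers of $X\setminus\{v\}$, and the induction applies. If every receiver has two shared local ranges, the second case does not occur, and all blocks used contain at least two satellites.
\end{proof}

Counting dimensions in the space of pairs of configurations is an idea also used by Raz~\cite{raz} in the plane. Five-point sets play a comparable role in the description of three-dimensional rigidity matroids~\cite{cjt,jt}. Theorem~\ref{thm:blocks} compares two configurations that may be far apart, and its proof does not use those results.

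\section{Characterization of unique solvability}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $\cN$ be a network in $\R^3$ that satisfies \textup{(A)} and in which every receiver takes part in a distance measurement. The following are equivalent.
\begin{enumerate}
\item[(i)] $\cN$ is uniquely solvable at some generic configuration.
\item[(ii)] $\cN$ is uniquely solvable at every generic configuration.
\item[(iii)] $\cN$ is redundantly rigid, and every nonempty set of receivers has at least four neighbors.
\end{enumerate}
The implication from \textup{(iii)} to \textup{(ii)} also holds when $D$ has isolated vertices.
\end{theorem}
\begin{proof}
Clearly (ii) implies (i).

\medbreak\noindent\textbf{(iii) implies (ii).}
Let $x$ be generic and let $x'$ be equivalent to $x$. By rigidity and (F2), the measured values have transcendence degree $3\abs R$ over $\K$. They are algebraic over $\K(x')$, so $x'$ is generic too. By (A), Theorem~\ref{thm:blocks} applies. Put
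\[
A_v=\{s\in S: r_{vs}\text{ is shared}\}.
\]
Four ranges to generic satellites determine a point, so it suffices to prove $\abs{A_v}\ge4$ for all $v$.

Each observation has a nonzero coefficient in a stress of $M(\cN)$, so its two agents lie in a common block. Hence $S_v\subseteq A_v$; in other words, the two solutions have the same biases. The second part of Theorem~\ref{thm:blocks} now applies, and it gives
\begin{equation}\label{eq:common}
\abs{A_u\cap A_v}\ge2\qquad\text{for all }uv\in E.
\end{equation}

\emph{Claim. If $v_0v_1\dots v_k$ is a path of $D$ with $k\ge1$, $\abs{A_{v_0}}\ge3$ and $\abs{A_{v_k}}\ge3$, then $A_{v_0}\subseteq A_{v_1}$.}

Take any three shared local ranges at each end, two at each inner vertex, and the $k$ ranges of the path. These are $3k+4$ measurements on $3k+3$ coordinates, so they support a nonzero stress. If its coefficient on $v_0v_1$ were zero, Lemma~\ref{lem:three} would make it vanish at $v_0$, then at $v_1$, and so on along the path. Thus Lemmas~\ref{lem:transfer} and~\ref{lem:four}(b) apply at $v_0$. They show that the three satellites chosen in $A_{v_0}$ belong to $A_{v_1}$. This proves the claim.

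Suppose that some receivers have $\abs{A_v}=2$, and let $X$ be a component of the subgraph of $D$ that they induce. By~\eqref{eq:common}, $A_v$ is constant on $X$, so $X$ tracks only two satellites. Hence $X$ has two distinct neighbors in $R$, and these have $\abs{A_v}\ge3$. A path joining them through $X$ contradicts the claim.

Thus $\abs{A_v}\ge3$ for all $v$. By the claim with $k=1$, $A_v$ is constant on each component of $D$. It then contains all satellites tracked by that component, and there are at least four of them.

\medbreak\noindent\textbf{(i) implies (iii).}
We follow Hendrickson's method~\cite{hendrickson}. The additional difficulty is that hyperboloids are unbounded. Let $\cN$ be uniquely solvable at the generic configuration $x$.

If a nonempty $X\subseteq R$ had at most three neighbors, we could reflect $X$ in a plane containing these neighbors and no point of $X$. This would give another equivalent configuration. The network is also rigid, since otherwise the constant rank theorem would give a continuum of solutions.

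Suppose that deleting an observation $e$ destroys rigidity. Choose a measurement $g$ with $M(\cN)=M(\cN-e)+\R g$, taking $g=r_e$ if $e$ is a distance. Put $m=3\abs R-1$, and choose measurements $g_1,\dots,g_m$ in $M(\cN-e)$ with independent gradients at $x$. Their value $\rho$ at $x$ is generic over $\K$.

Every configuration in the fiber over $\rho$ has transcendence degree at least $m$ over $\K$, so no two of its agents coincide. By Sard's theorem and (F1), $\rho$ is a regular value. The component $\Sigma$ of the fiber through $x$ is therefore a circle or a properly embedded line. The gradients of $M(\cN-e)$ have rank at most $m$ everywhere, so all its elements are constant on $\Sigma$. By rigidity, $g$ has nonzero derivative along $\Sigma$ at $x$. We reach a contradiction by showing that $g$ takes the value $g(x)$ again on $\Sigma$. This is immediate for a circle.

Let $\Sigma$ be a line, and let $D'$ be the distance graph of $\cN-e$. Along some sequence in $\Sigma$, a receiver tends to infinity in a limiting unit direction $u$. All receivers of its component $X$ in $D'$ do the same. Each difference $r_{vs}-r_{vt}$ in $M(\cN-e)$ with $v\in X$ therefore has the constant value $\langle u,x_t-x_s\rangle$. These values have transcendence degree at most $2$ over $\K$. By Lemma~\ref{lem:three} and (F2), $X$ has at most two independent differences in total.

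If $\abs X\ge2$, the rigid motions of $X$ give at least five independent velocities. At least three independent ones preserve $M(\cN-e)$ to first order, contradicting the value of $m$. Hence $X=\{v\}$. As $v$ is not isolated in $D$, the observation $e$ is a distance $vw$.

At each point of $\Sigma$, some nonzero velocity of $v$ alone preserves its at most two independent differences. This velocity spans the tangent line of $\Sigma$, so only $v$ moves along $\Sigma$. Consequently $g=r_{vw}$ tends to $+\infty$ at both ends. Since its derivative at $x$ is nonzero, it takes the value $g(x)$ a second time.
\end{proof}

Neither hypothesis can simply be removed. A lone receiver with four satellites satisfies (i) but not (ii)~\cite{abel,bk}. For (A), take for $D$ a $4$-connected, redundantly distance rigid graph that contains $K_4$ and is not globally rigid in $\R^3$~\cite{jkt}. Give five satellites to each vertex of this $K_4$ and none to the other receivers. Then (iii) holds and (i) fails.

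\section{Characterization of rigidity by counting}\label{sec:count}

Let $c_v$ be the number of groups of $v$. By Lemma~\ref{lem:three}, its own pseudoranges leave it
\begin{equation}
f_v=\max(0,\;3+c_v-\abs{S_v})\in\{0,1,2\}
\end{equation}
degrees of freedom. Put $f(X)=\sum_{v\in X}f_v$. A nonempty set $X\subseteq R$ is \emph{coaxial} if all its members track the same two satellites and no others. For $F\subseteq E$, let $i_F(X)$ be the number of edges of $F$ inside $X$. We call $F$ \emph{independent} if the gradients of its ranges are generically independent modulo those of the measured differences.

\begin{theorem}\label{thm:count}
In a network in $\R^3$ satisfying \textup{(A)}, a set $F\subseteq E$ is independent if and only if:
\begin{enumerate}
\item $i_F(X)\le f(X)$ for every $X\subseteq R$;
\item $i_F(X)\le2\abs X-1$ for every coaxial $X$;
\item $F$ contains no copy of $K_5$.
\end{enumerate}
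The network is rigid if and only if some such $F$ has $f(R)$ edges.
\end{theorem}

The second condition is the count that appears on a surface of revolution~\cite{nop}, and the third is the exception that appears for generic planes~\cite{cgjn}. The theorem says that sharing satellites creates no further obstruction.

We first study how five agents can move as a rigid body. Fix a generic $x$. By a \emph{field} we mean here an infinitesimal isometry of $\R^3$; these form a space of dimension six. A field $\eta$ \emph{respects} a satellite $s$ if $\eta(x_s)=0$. It respects a receiver $v$ if $\eta(x_v)$ is orthogonal to the gradients of the differences measured by $v$. Let $T_K$ be the space of fields respecting all agents of $K$. An \emph{axial line} is the space of rotations about the line through two satellites. A space of fields is \emph{free of} a set of receivers if it has a basis that is algebraic over the coordinates of the other agents.

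\begin{lemma}\label{lem:body}
Assume \textup{(A)}.
\begin{enumerate}
\item[(a)] If a nonzero space $T$ is free of $v$ and all its fields respect $v$, then $\abs{S_v}=2$ and $T$ is the axial line of $S_v$.
\item[(b)] If $T$ is free of $j$ receivers, the fields of $T$ respecting them form an axial line or a space of dimension at most $\max(0,\dim T-j)$.
\item[(c)] A field that vanishes at one receiver and respects three others is zero.
\item[(d)] If $\abs K=5$, then $\dim T_K\le1$, and a nonzero field of $T_K$ vanishes at no receiver of $K$. If $T_K$ is neither zero nor axial, then $K$ consists of five receivers with $f_v=2$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), let $r_{vs}-r_{vt}$ be a measured difference, viewed as a function on $\R^3$. By (F1) and analyticity, each field of $T$ is orthogonal to its gradient wherever the gradient exists. The flow of the field preserves the function, so it fixes its singular points $x_s$ and $x_t$. Thus $T$ vanishes on $S_v$. Since no three satellites are collinear, (a) follows.

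For (b), impose the receivers one at a time. By (a), each lowers the dimension unless the current space is zero or axial. For (c), apply (b) to the three-dimensional space of fields vanishing at the given receiver, and note that no receiver lies on a line through two satellites.

For (d), if $K$ has at least two satellites, $T_K$ is zero or axial. Suppose it has exactly one satellite, or no satellite and a receiver with $f_v\le1$. That agent leaves a space of dimension at most four, so (b), applied to the four other receivers, gives the same conclusion. In the remaining case, (b) gives $\dim T_K\le1$ and (c) gives the statement on zeros.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
The conditions are necessary. The set $X$ has $f(X)$ degrees of freedom, a coaxial set can rotate about its axis, and $K_5$ supports a stress.

Conversely, let $F$ be a minimal dependent set and $X$ its set of vertices. We show that $F$ violates a condition. The graph $(X,F)$ is connected, and some stress of the subnetwork $(X,F)$ is nonzero on every edge of $F$. Near $x$, the configurations of this subnetwork equivalent to $x$ form a connected analytic manifold $\Sigma$. Its tangent space $\Phi$ at $x$ satisfies
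\begin{equation}\label{eq:flex}
\dim\Phi=f(X)+1-\abs F.
\end{equation}
If $\Phi=0$, the first condition fails. Assume $\Phi\ne0$.

Avoiding countably many proper analytic subsets of $\Sigma$, choose a generic $x'\in\Sigma$ such that the only shared ranges are those constant on $\Sigma$. By Theorem~\ref{thm:blocks}, each edge of $F$ lies in a block $K\subseteq X\cup S$. On a block $K$, each element of $\Phi$ agrees with a field of $T_K$. By Lemma~\ref{lem:body}(d) and connectivity, an element of $\Phi$ that vanishes at one receiver vanishes on $X$. So $\Phi$ embeds in $T_K$ for every block, and all these spaces have dimension one. By~\eqref{eq:flex}, $\abs F=f(X)$.

If every $T_K$ is axial, Lemma~\ref{lem:body}(a) shows that adjacent receivers track the same two satellites. Then $X$ is coaxial and the second condition fails.

Otherwise, some block $K$ has a non-axial $T_K$, and it consists of five receivers with $f_v=2$. Suppose $X\ne K$. An edge of $F$ joins some $v\in K$ to $X\setminus K$, and it lies in a block $K'\ne K$. Choose $w\in K\setminus K'$ and consider
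\[
T=\{\eta\in T_{K\setminus\{w\}}:\ \eta(x_v)=\eta'(x_v)\text{ for some }\eta'\in T_{K'}\}.
\]
This space is free of $w$ and contains $T_K$. By Lemma~\ref{lem:body}(c), evaluation at $x_v$ is injective on $T$, so $\dim T\le1$ and $T=T_K$. Lemma~\ref{lem:body}(a), applied to $w$, makes $T_K$ axial, a contradiction. Hence $X=K$ and $\abs F=10$, so the third condition fails.

Finally, the measured differences have rank $3\abs R-f(R)$, which gives the statement on rigidity.
\end{proof}

\section{Consequences for cooperative positioning}\label{sec:appl}

In this section there is one constellation. For $\abs S\ge3$, the decomposition theorem~\cite[Theorem~2]{cros} then reads as follows: the network is rigid if and only if one can reserve one pseudorange at each receiver so that $G$, without the reserved edges, is distance rigid in $\R^3$. The reserved pseudoranges synchronize the clocks. The next statement is the corresponding form of~\cite[Conjecture~1]{cros}.

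\begin{corollary}\label{cor:conj}
Consider a single-constellation network with $\abs S\ge4$ in which every receiver tracks at least two satellites. Suppose that one can reserve one pseudorange at each receiver so that the rest $G'$ of $G$ is generically globally rigid in $\R^3$. Then the network is uniquely solvable at every generic configuration.
\end{corollary}
\begin{proof}
By~\cite{hendrickson}, $G'$ is $4$-connected and redundantly distance rigid. So $G$ is $4$-connected, and the network stays rigid when an unreserved observation is deleted. If the reserved pseudorange of $v$ is deleted, reserve another pseudorange of $v$ instead. This removes one edge from $G'$, which stays distance rigid. Thus condition (iii) of Theorem~\ref{thm:main} holds.
\end{proof}

Rigidity of $n$ receivers requires $4n$ observations~\cite[Lemma~5]{cros}. One more, if well placed, gives uniqueness for the whole network.

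\begin{corollary}\label{cor:number}
Among single-constellation networks of $n\ge2$ receivers that satisfy the hypotheses of Theorem~\ref{thm:main}, the least number of observations giving generic unique solvability is $4n+1$.
\end{corollary}
\begin{proof}
There are $n+\dim M(\cN)$ observations, and redundant rigidity requires $\dim M(\cN)\ge3n+1$.

For equality, let $D$ be a path whose two ends track four satellites each and whose inner vertices track three each. Every receiver is involved in four independent measurements. After deleting an observation, some receiver is involved in only three. By Lemma~\ref{lem:three}, every stress vanishes there, and then along the whole path. The remaining $3n$ measurements thus have independent gradients. A nonempty set of receivers has four satellite neighbors if it contains an end. Otherwise it has at least three satellite neighbors and a receiver neighbor. Theorem~\ref{thm:main} applies.
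\end{proof}

Uniqueness is possible even when no receiver tracks more than two satellites. Let $D$ be complete and $\abs{S_v}=2$ for all $v$. With at most six receivers, the solution is never unique at a generic configuration: after one pseudorange is deleted, too few differences remain to stop the rigid motions of the group.

Now take seven receivers and four satellites, with each of the six pairs of satellites tracked by some receiver. Any six of the receivers are not coaxial, so by Lemma~\ref{lem:body}(a) and (b) no nonzero field respects them. Since $K_7$ minus an edge is distance rigid, the network is redundantly rigid. A nonempty set of at most five receivers has at least two satellite neighbors and two receiver neighbors, and a larger set tracks all four satellites. This network is therefore uniquely solvable at every generic configuration.

Finally, condition (iii) can be tested in deterministic polynomial time. The condition on neighbors is a connectivity test. By the decomposition theorem, each rigidity test is a matroid union problem~\cite{edmonds}, and the distance rigidity oracle that it needs is supplied by the recent preprints~\cite{jt,vt}.

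\section{Conclusion}\label{sec:concl}

For generic cooperative networks in $\R^3$ that satisfy (A) and have no isolated receiver, the graph decides whether the positioning problem has a unique solution. There are two obstructions: a set of receivers with at most three neighbors, and a lack of redundant rigidity. Rigidity of these networks is given by an explicit count.

Three extensions remain open. Receivers with fewer than two satellites bring in the difficulties of distance global rigidity in $\R^3$, and the condition on neighbors must then be strengthened. Unknown constellation offsets common to all receivers weaken the bound~\eqref{eq:degrees}. Pseudoranges between receivers would require versions of Lemmas~\ref{lem:four} and~\ref{lem:five} with unknown offsets.

\appendix

\section{Proof of Lemma~\ref{lem:four}}\label{app:four}

We extend $\langle\cdot,\cdot\rangle$ bilinearly to $\C^3$, and write $q(y)=\langle y,y\rangle$, $q_a(y)=q(y-x_a)$ and $q'_a(y)=q(y-x'_a)$. The following observation is used in both appendices. It is an instance of the independence of square roots that also drives the rank formula of~\cite{cros}.

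\begin{lemma}\label{lem:roots}
Let $\ell_1,\dots,\ell_4$ be holomorphic functions on an irreducible analytic germ, positive at its base point, with $\ell_1-\ell_2=\ell_3-\ell_4$. Suppose that their squares belong to a field $\F$ of meromorphic germs and that $\ell_1\ell_2\notin\F$. Then $\ell_1=\ell_3$ and $\ell_2=\ell_4$.
\end{lemma}
\begin{proof}
Squaring the relation shows that $c=\ell_1\ell_2-\ell_3\ell_4$ belongs to $\F$. Squaring $\ell_3\ell_4=\ell_1\ell_2-c$ shows that $c\,\ell_1\ell_2\in\F$, so $c=0$. Hence $(\ell_1+\ell_2)^2=(\ell_3+\ell_4)^2$, and positivity gives $\ell_1+\ell_2=\ell_3+\ell_4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:four}(a)]
As in the proof of Lemma~\ref{lem:three}, order the measurements so that $g_4$ involves a satellite $s$ absent from $g_1,g_2,g_3$. Let $\F$ consist of the real numbers algebraic over the coordinates of $x_v$ and of the satellites other than $s$. By Lemma~\ref{lem:three}, $x'_v$ is an isolated solution of $g_i(y)=g_i(x_v)$, $i\le3$. Its coordinates therefore lie in $\F$. Since $g_4$ is shared,
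\[
\norm{x_s-x_v}-\norm{x_s-x'_v}=c\quad\text{for some }c\in\F.
\]
If $x'_v\ne x_v$, this confines $x_s$ to a set with empty interior defined over $\F$, contradicting (F1).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:four}(b)]
By (a), we may assume that at least one measurement is a range to another receiver. By Lemma~\ref{lem:three} and the hypothesis, there is an analytic diffeomorphism $\psi$ between connected neighborhoods of $x_v$ and $x'_v$ such that
\begin{equation}\label{eq:psi}
\psi(x_v)=x'_v,\qquad g_i=g_i'\circ\psi\quad(i=1,\dots,4).
\end{equation}
Any three of the four equations determine $\psi$ locally.

It suffices to show that $\psi$ is the restriction of an isometry. Indeed, \eqref{eq:psi} then holds on $\R^3$ by analytic continuation. Comparing the points of non-differentiability gives $\psi(x_a)=x'_a$ for every other agent $a$ involved. The two satellites of a difference cannot be exchanged, since that would change its sign. Four cases cover all possibilities.

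\medbreak\noindent\emph{Case 1: four ranges.}
We have $\norm{y-b_i}=\norm{\psi(y)-b_i'}$ for four affinely independent points $b_i$ and some points $b'_i$. Subtracting the squared equations expresses $y$ as an affine function of $\psi(y)$. So $\psi$ is affine, and comparing quadratic terms shows that it is an isometry.

\medbreak\noindent\emph{Case 2: three ranges and a difference $r_{vs}-r_{vt}$.}
Let the ranges go to $a_1,a_2,a_3$. Write $\psi(y)=p(y)+z(y)\nu$, where $p(y)$ lies in the plane of the $x'_{a_i}$ and $\nu$ is a unit normal to it. The squared range equations show that $p$ is affine and that $z^2$ is a polynomial of degree at most two.

The field $\F=\C(y,z)$ contains $q_s$, $q_t$, $q_s\circ\psi$ and $q_t\circ\psi$. An element of $\C(y)$ that is a square in $\F$ is a square in $\C(y)$, or $z^2$ times such a square. Since $q_sq_t$ is square-free of degree four, it is not a square in $\F$. Lemma~\ref{lem:roots} shows that $\psi$ preserves the ranges to $s$ and $t$. By linear independence, one of $s,t$ is not among the $a_i$. Case~1 applies.

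\medbreak\noindent\emph{Case 3: three local measurements and a range to a receiver $a$.}
The local measurements determine $\psi$, so on a small rational box $U$ it is semialgebraic over $\K$. The set
\[
\{b\in\R^3:\ \exists b'\ \forall y\in U,\ \norm{y-b}=\norm{\psi(y)-b'}\}
\]
is then semialgebraic over $\K$, and it contains $x_a$. By (F1), it contains four affinely independent points. Case~1 applies.

\medbreak\noindent\emph{Case 4: two differences $g_1,g_2$ and ranges to two receivers $a,b$.}
We show that $\psi$ is semialgebraic over $\K$ on some box. The argument of Case~3 then finishes the proof.

Let $\F_0$ be generated by the coordinates, in $x$ and $x'$, of the agents other than $v$. Locally, $\psi$ is semialgebraic over $\F_0$. We may replace $x_v$ by a nearby point generic over $\F_0$, and $x'_v$ by its image under $\psi$, which is also generic over $\F_0$. Put $\rho_i=g_i(x_v)$ for $i=1,2$, and let $\F$ be the algebraic closure of $\K(\rho_1,\rho_2)$ in $\C$.

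The level set $\{g_1=\rho_1,\ g_2=\rho_2\}$ is an analytic arc near $x_v$ and near $x'_v$. Let $C$ and $C'$ be the Zariski closures of these arcs in $\C^3$. They are irreducible curves defined over $\F$.

We first examine their points at infinity. The equation $r_{vs}-r_{vt}=\rho$ implies $4\rho^2q_s=(\rho^2+q_s-q_t)^2$. So both curves lie on two quadrics, whose equations at infinity are
\[
\rho_i^2\,q(y)=\langle y,h_i\rangle^2\qquad(i=1,2),
\]
where $h_i$ is the vector joining the two satellites of $g_i$. A common solution with $q(y)=0$ would be proportional to the nonzero real vector $h_1\times h_2$, which is impossible. The common points at infinity are thus given by
\[
q(y)=1,\qquad\langle y,h_1\rangle=\rho_1,\qquad\langle y,h_2\rangle=\pm\rho_2.
\]
As $(\rho_1,\rho_2)$ is generic over $\K$, these are four distinct points. The intersection of the quadrics therefore meets the plane at infinity transversally. Neither $C$ nor $C'$ is a line, because a two-sheeted hyperboloid contains no real line. Hence the set $P$ of points at infinity of $C$ has at least two elements. The poles of $q$ and of $q_a$ on $C$ are exactly the points of $P$, and $q_a/q=1$ there. The same holds for $q'_a$ and the set $P'$ of points at infinity of $C'$.

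Next, the map $(q_a,q_b)$ is birational from $C$ onto its image. Indeed, $x_v$ is a generic point of $C$ over $\F(x_a,x_b)$. A point $y\in C$ with $q_a(y)=q_a(x_v)$ is algebraic over $\F(x_v,x_a)$. Unless $y=x_v$, the equality $q_b(y)=q_b(x_v)$ is then a nontrivial affine condition on $x_b$, which genericity excludes. Likewise $(q'_a,q'_b)$ is birational on $C'$.

By~\eqref{eq:psi}, the two maps have the same image curve. We obtain an isomorphism $\theta$ between the smooth projective models of $C$ and $C'$ with $\theta(x_v)=x'_v$ and $q'_a\circ\theta=q_a$. In particular,
\begin{equation}\label{eq:theta}
\theta(P)=P',\qquad (q\circ\theta)/q=1\ \text{ on }P.
\end{equation}
Only finitely many isomorphisms satisfy~\eqref{eq:theta}. In positive genus, a curve has finitely many automorphisms fixing a point. In genus zero, the automorphisms fixing two points of $P$ have the form $\zeta\mapsto c\zeta$, and the second condition restricts $c$ to finitely many roots of unity.

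The conditions~\eqref{eq:theta} are defined over $\F$, so $\theta$ is defined over $\F$. Thus $x'_v$ is algebraic over $\K(x_v)$. By (F1) over $\F_0$, the minimal polynomials of its coordinates give equations over $\K$ satisfied by $(y,\psi(y))$ for all $y$ near $x_v$. Their roots are simple at $x_v$, so they define $\psi$ on a small box, as required.
\end{proof}

\section{Proof of Lemma~\ref{lem:five}}\label{app:five}

Subtracting the four squared range equations gives $y'=\alpha(y)$ for an invertible real affine map $\alpha$. The remaining range equation is $Q(y)=0$, where the real polynomial
\begin{equation}\label{eq:Q}
Q=q_{a_i}-q'_{a_i}\circ\alpha
\end{equation}
does not depend on $i$. This is the setting of Ivory's theorem on confocal quadrics. If $Q=0$, then $\alpha$ is an isometry taking each $x_{a_i}$ to $x'_{a_i}$ and $x_v$ to $x'_v$, and the lemma holds. Suppose $Q\ne0$.

Near $(x_v,x'_v)$, the solution set of the five equations is defined by four of them. Its dimension at that point is at least two. So there is an irreducible component $Y$ of $\{Q=0\}$ such that the equation of the difference holds, with $y'=\alpha(y)$, on a two-dimensional irreducible germ of $Y$ at $x_v$. Since $r_{vs}$ is not shared, Lemma~\ref{lem:roots} shows that
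\begin{equation}\label{eq:square}
q_sq_t\text{ is a square in }\C(Y).
\end{equation}
We deduce that $Q$ is invariant under the rotations about the line $x_sx_t$, and then reach a contradiction.

\medbreak\noindent\emph{Step 1: $Y$ is not a plane.}
On a plane, $q_s$ and $q_t$ restrict to polynomials of degree two with the same quadratic part. By~\eqref{eq:square}, they are equal or both are squares. They are not equal, since $q_s(x_v)\ne q_t(x_v)$. If both are squares, $Y$ cuts each of the cones $q_s=0$ and $q_t=0$ in a double line, so it contains their vertices $x_s$ and $x_t$. As it also contains $x_v$, the plane $Y$ is real. But on a real plane the quadratic part of $q_s$ has rank two, so $q_s$ is not a square.

Hence $Q$ is irreducible of degree two.

\medbreak\noindent\emph{Step 2: $Q$ is invariant under rotation.}
Homogenize with a coordinate $y_0$, and write $q_s-q_t=y_0L$ with $L$ linear. The two cones meet in the smooth conics
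\[
C_0=\{y_0=q_s=0\},\qquad C_1=\{L=q_s=0\}.
\]
Let $Z_s$ and $Z_t$ be the intersection cycles of the projective quadric $Q=0$ with the two cones. They have degree four and are invariant under complex conjugation. By~\eqref{eq:square}, every multiplicity in $Z_s+Z_t$ is even. Only $C_0$ and $C_1$ can occur in both cycles. Therefore
\[
Z_s=\epsilon_0C_0+\epsilon_1C_1+2\Delta_s,\qquad
Z_t=\epsilon_0C_0+\epsilon_1C_1+2\Delta_t,
\]
with $\epsilon_0,\epsilon_1\in\{0,1\}$ and effective cycles $\Delta_s,\Delta_t$. A quadric cone is normal, so two forms of the same degree with the same divisor on it are proportional there.

If $\epsilon_0+\epsilon_1=1$, then $\Delta_s$ is a real line. This is impossible, since $x_s$ is the only real point of its cone.

If $\epsilon_0=\epsilon_1=1$, then $Z_s$ is the divisor of $y_0L$. So $Q$ is a combination of $q_s$ and $y_0L$.

If $\epsilon_0=\epsilon_1=0$, then $\Delta_s$ and $\Delta_t$ have degree two. Each is a conic, a pair of lines or a double line, and hence a plane section of its cone. Thus
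\[
Q=\lambda q_s+L_s^2=\mu q_t+L_t^2
\]
for scalars $\lambda,\mu$ and complex linear forms $L_s,L_t$. Here $\lambda\ne0$ because $Q$ is irreducible. The form $\lambda q_s-\mu q_t$ has rank at most two, and restricting it to $y_0=0$ gives $\lambda=\mu$. Then $\lambda y_0L=(L_t-L_s)(L_t+L_s)$, so $L_s$ is a combination of $y_0$ and $L$.

Returning to affine coordinates, in both possible cases $Q$ belongs to
\[
W=\operatorname{span}(1,L,L^2,q_s).
\]
This is the space of polynomials of degree at most two that are invariant under the rotations about the line $x_sx_t$.

\medbreak\noindent\emph{Step 3: contradiction.}
By~\eqref{eq:Q}, the quadratic part of $q-Q$ is positive definite. Hence
\[
m(b)=\min_{y\in\R^3}\bigl(\norm{y-b}^2-Q(y)\bigr)
\]
is a polynomial of degree at most two in $b$. It inherits the rotational invariance of $Q$, so $m\in W$. By~\eqref{eq:Q} again, $m(x_{a_i})=0$ for $i=1,\dots,4$. The space $W$ has dimension four and is defined over $\K$, while the four points are jointly generic over $\K$. Therefore $m=0$.

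If $y_b$ denotes the minimizer, then $0=\nabla m(b)=2(b-y_b)$. So $y_b=b$, and $Q(b)=-m(b)=0$ for every $b$. This contradicts $Q\neq0$ and proves the lemma.\qed

\end{document}
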